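# Loss-Efficient Choice of the Number of Factors under Unknown Cross-Sectional and Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the squared error of the principal components estimator of the common component as a function of the number of extracted factors. A single approximation to this loss is shown to hold for factors of any strength, arbitrary deterministic loadings and factors, a growing number of factors, and any ratio of the two dimensions of the data. The idiosyncratic covariance matrix needs no special structure. When it is approximately sparse, with an unknown pattern, and no unit or period has large leverage, we estimate the approximation from the data alone. The minimizer of the estimate is asymptotically loss efficient. For weak factors, Onatski (2015) obtained this property only in the absence of either cross-sectional or serial correlation. We also show that neither additional condition can be dropped, and that no rule based on the sample eigenvalues alone is loss efficient in our setting.

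JEL codes: C38, C52, C55

Key words: factor model, weak factors, number of factors, loss efficiency, free probability.

## 1 Introduction

A researcher who extracts a common component from a large panel must decide how many principal components to keep. If all factors are strong, the true number of factors is the best choice. If some are weak, estimating them may add more noise than signal, and the best choice depends on how the idiosyncratic terms are correlated. In economic panels they are usually correlated across units and over time, in unknown ways. This paper shows how to make an asymptotically optimal choice in that situation.

The model is

$$X=\Lambda F'+e, \tag{1}$$

where $X$ is $n\times T$, and $\Lambda$ and $F$ are unknown deterministic $n\times r$ and $T\times r$ matrices of rank $r$. The principal components (PC) estimator of $\Lambda F'$ with $p$ factors is the best rank-$p$ approximation $X_p$ of $X$. Its loss is

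$$L_p=\|X_p-\Lambda F'\|_F^2/(nT). \tag{2}$$

A choice $\hat p$ is *asymptotically loss efficient* (Shao, 1997) if $L_{\hat p}\le(1+o_{\mathrm P}(1))\min_pL_p$.

Our starting point is Onatski (2015), who approximates $L_p$ separately for strong and for weak factors, with $r$ fixed and $n/T\to c\in(0,\infty)$. His weak factors approximation requires distinct limiting strengths, none at the detection threshold. It also requires the covariance matrix of $\operatorname{vec}e$ to be a Kronecker product of two matrices that have the loadings and the factors as eigenvectors. He leaves the removal of the eigenvector condition open. His loss estimators are consistent for weak factors when one of the two matrices is the identity. With both kinds of correlation, he obtains upper and lower bounds.

Related work treats correlated noise under other restrictions. Nadakuditi (2014), Donoho et al (2023), and Su and Wu (2022) derive optimal data-driven shrinkage or thresholding for a signal of fixed rank whose directions are drawn isotropically, independently of the noise. The sample eigenvalues then determine the optimal rule. Leeb (2021) whitens noise with a Kronecker covariance. Landa and Kluger (2023) and Landa et al (2026) equalize unknown variances of independent entries. Candès et al (2013) and Hansen (2018) study unbiased risk estimates under Gaussian white noise, and Owen and Wang (2016) study cross-validation by simulation. Liao et al (2026) analyze the extra components of over-specified models. Bandeira et al (2024) locate outliers and compute eigenvector overlaps for broad classes of dependent noise. To our knowledge, no earlier rule is known to be loss efficient for deterministic weak factors under unknown correlation in both dimensions.

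We obtain three results. First, we give one approximation for strong, weak, critical, and undetectable factors, with ties allowed. It needs no Kronecker structure, no eigenvector condition, no limiting spectral distribution, and no restriction on $n/T$. The number of factors may be any $o(\min\{n,T\})$.

Second, we estimate the approximation and obtain a loss efficient $\hat p$. Here we assume approximately sparse idiosyncratic covariances and small leverage. The idiosyncratic terms may be nonstationary, and the researcher need not know which of them are correlated. No preliminary estimate of $r$ is used.

Third, we show that loss efficiency is impossible if either of these two conditions is removed, or if only eigenvalues are used.

The usual analysis of weak factors isolates each outlying eigenvalue and computes a residue there. We instead prove an operator inequality that holds for all eigenvectors in a spectral window, so eigenvalue gaps play no role. We derive it in a free probability model, using the creation operator technique of Lehner (1999). We then transfer it to the data by the results of Bandeira et al (2023) and Brailovskaya and van Handel (2024). The resulting formula is related to the equipartition principle for Wigner matrices (Bao et al, 2021; Cipolloni et al, 2023).

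Section 2 states the approximation, Section 3 constructs the estimator, and Section 4 gives the impossibility results. Section 5 concludes. The Appendix contains the proofs.

## 2 Asymptotic approximation for the loss

### 2.1 Assumptions

Let $N=n+T$, $n_0=\min\{n,T\}$, and $\omega=1/n+1/T$. We write $\|\cdot\|$ for the spectral norm, $|\cdot|_\infty$ for the largest modulus of an entry, and $|\cdot|_1$ for the $\ell_1$ norm of a vector. For an $N\times N$ matrix, $\langle R\rangle=\operatorname{tr}R/N$. Fix $C_0\ge1$ and $\nu\in(0,1]$.

**A1** $e=\sum_k\varepsilon_k\Psi_k$, a finite or countable sum, where the $\Psi_k$ are deterministic $n\times T$ matrices and the $\varepsilon_k$ are independent, with $\mathbb E\varepsilon_k=0$, $\mathbb E\varepsilon_k^2=1$, and $\mathbb E|\varepsilon_k|^{4+\nu}\le C_0$.

**A2** The covariance matrix $\Omega$ of $\operatorname{vec}e$ satisfies (i) $\|\Omega\|\le C_0$ and (ii) $\operatorname{tr}\Omega\ge nT/C_0$.

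Every centered Gaussian array has the form required by A1, and so do linear processes with independent innovations and time-varying coefficients. The matrix $\Omega$ may be singular. The weak factors assumptions of Onatski (2015) imply A1 and A2, except that his non-Gaussian version asks for four moments rather than $4+\nu$.

The letter $C$ denotes large constants that depend only on $C_0$, $\nu$, and, once it is introduced, $\kappa$. *With high probability* means with probability at least $1-CN^{-\nu/7}$. Thus, all bounds are uniform in $\Lambda$, $F$, and $\Omega$.

### 2.2 Factors of arbitrary strength

Write $Y=X/\sqrt N=S+E$, where $S=\Lambda F'/\sqrt N$ and $E=e/\sqrt N$. Let $Y=\sum_js_ju_jv_j'$, with $s_1\ge s_2\ge\dots$, be any singular value decomposition, and let $Y_p=X_p/\sqrt N$ be the sum of its first $p$ terms. Then $L_p=\omega\|Y_p-S\|_F^2$, and

$$L_p-L_{p-1}=\omega(2s_p\gamma_p-s_p^2),\qquad\gamma_p=u_p'Ev_p. \tag{3}$$

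The only unobserved quantity on the right is $\gamma_p$, the idiosyncratic part of $s_p$.

Define

$$H=\begin{pmatrix}0&Y\\Y'&0\end{pmatrix}=B+W,\qquad w_j=\frac1{\sqrt2}\begin{pmatrix}u_j\\v_j\end{pmatrix},\qquad G(z)=(z-H)^{-1},$$

where $B$ and $W$ are built from $S$ and $E$ in the same way as $H$ is built from $Y$. We have $Hw_j=s_jw_j$ and $\gamma_j=w_j'Ww_j$. For deterministic $R$, put

$$\Phi(R)=\mathbb E(WRW).$$

This linear map is determined by $\Omega$. We apply it to random matrices by substitution.

Choose a bandwidth $\eta$ and define the largest number of factors to be tried, $\bar p$, by

$$N^{-\nu/140}\le\eta\le1/C,\qquad\bar p=\lfloor\eta^2n_0\rfloor. \tag{4}$$

With $z_j=s_j+\mathrm i\eta$, let

$$\tilde\gamma_j=2\operatorname{Re}\,w_j'\Phi(G(z_j))w_j,\qquad\tilde L_p=\omega\sum_{j\le p}(2s_j\tilde\gamma_j-s_j^2). \tag{5}$$

Finally, let $d_j=-\operatorname{Im}\langle G(z_j)\rangle$. This is $\pi$ times a Cauchy kernel estimate of the density of the eigenvalues of $H$ at $s_j$.

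**Proposition 1** *Suppose that A1, A2, and (4) hold. Then the following statements hold with high probability.*

*(i) Whatever the value of $r$, for all $j\le n_0$,*

$$|\tilde\gamma_j-\gamma_j|\le C(\eta+\eta s_j+d_j).$$

*(ii) If $r\le\bar p$, then for all $j\le\bar p$ and all $0\le p,q\le\bar p$,*

$$|\tilde\gamma_j-\gamma_j|\le C\eta^{1/5}s_j, \tag{6}$$

$$\big|(\tilde L_p-\tilde L_q)-(L_p-L_q)\big|\le C\eta^{1/5}(L_p+L_q). \tag{7}$$

If $r=o(n_0)$, we can let $\eta\to0$ slowly enough that $r\le\bar p$. The error in comparing any two specifications is then negligible relative to their losses, whatever the order of magnitude of those losses.

As an illustration, let $\operatorname{Cov}(e_{it},e_{ls})=\mathcal A_{il}\mathcal B_{ts}$. Up to a term of order $1/(N\eta)$,

$$\tilde\gamma_j=\operatorname{Re}\frac{z_j}{N}\Big\{u_j'\mathcal Au_j\operatorname{tr}\big[\mathcal B(z_j^2-Y'Y)^{-1}\big]+v_j'\mathcal Bv_j\operatorname{tr}\big[\mathcal A(z_j^2-YY')^{-1}\big]\Big\}.$$

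The quadratic forms record how the $j$-th component is aligned with the idiosyncratic covariances. For white noise they are constant, and (5) is a smoothed version of Stein's risk estimate.

We can also approximate the level of the loss when strong and weak factors coexist. Normalize $F'F/T=I_r$ and $\Lambda'\Lambda=\operatorname{diag}(\delta_1,\dots,\delta_r)$, with $\delta_1\ge\dots\ge\delta_r$.

**Corollary 1** *Suppose that A1, A2, and (4) hold, $r$ is fixed, $\eta\to0$, and $\bar p\to\infty$. Let $T\delta_j/N$ diverge, at any rate, for $j\le k$, and stay bounded for $j>k$. Let $P$ and $Q$ be the projections on the spans of the first $k$ columns of $F$ and $\Lambda$. Then, for any fixed $p\ge k$,*

$$L_p=\sum_{j=k+1}^r\frac{\delta_j}n+\frac{\operatorname{tr}[ePe'+e'Qe]}{nT}+\tilde L_p-\tilde L_k+o_{\mathrm P}(\omega).$$

The cases $k=r$ and $k=0$ correspond to the two regimes of Onatski (2015, Propositions 1 and 2). When $n/T\to c$, the remainder is $o_{\mathrm P}(1/T)$, as it is there.

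## 3 Loss estimation

To use (5) when $\Omega$ is unknown, we must be able to tell weak factors from idiosyncratic correlation. Let

$$\alpha_{il}=\|\mathbb E\,e_{i\cdot}'e_{l\cdot}\|,\qquad\beta_{ts}=\|\mathbb E\,e_{\cdot t}e_{\cdot s}'\|$$

be the norms of the cross-covariance matrices of two rows and of two columns of $e$.

**A3** For some $\kappa\in(0,1)$, $\max_i\sum_l\alpha_{il}^\kappa\le C_0$ and $\max_t\sum_s\beta_{ts}^\kappa\le C_0$.

This is a two-way version of the sparsity condition of Bickel and Levina (2008), used for factor models by Fan et al (2013). It allows, for example, unknown clusters or networks of bounded degree, combined with geometrically decaying serial correlation that differs across units and changes over time.

Let $h$ be the maximal *leverage*, that is, the largest diagonal element of the projections on the column spaces of $\Lambda$ and $F$. It does not depend on the strengths of the factors, and $r\le hn_0$.

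Our estimator rests on the following observation. The matrix $G(z)$ is entrywise close to a deterministic $M$ that solves the Dyson equation $M^{-1}=z-B-\Phi(M)$. Hence $G(z)(H-\Phi(M))$ is entrywise close to $MB$. The entries of $MB$ are small when $h$ is small, however strong the factors are. Under A3, $\Phi(M)$ is approximately sparse. We therefore look for a sparse $\Sigma$ that makes the entries of $G(z)(H-\Sigma)$ small.

The idea of learning about the noise from the resolvent through the Dyson equation is due to Landa and Kluger (2023), who use the diagonal of the resolvent. The convex program and its symmetrization are adapted from the precision matrix estimator of Cai et al (2011).

Fix a tolerance $\tau>0$. If $s_j>\eta^{-2}$, set $\hat\gamma_j=0$. Otherwise, let the $l$-th column of the $N\times N$ matrix $\check\Sigma_j$ solve

$$\min_{y\in\mathbb C^N}|y|_1\quad\text{subject to}\quad|G(z_j)(H_{\cdot l}-y)|_\infty\le\tau. \tag{8}$$

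The program is always feasible. Form a symmetric matrix $\hat\Sigma_j$ by keeping, out of the entries $(i,l)$ and $(l,i)$ of $\check\Sigma_j$, the one of smaller modulus. Set

$$\hat\gamma_j=2\operatorname{Re}\,w_j'\hat\Sigma_jw_j,\qquad\hat L_p=\omega\sum_{j\le p}(2s_j\hat\gamma_j-s_j^2).$$

**Proposition 2** *Suppose that A1–A3 and (4) hold, and that*

$$\max\{N^{-\nu/140},h^{1/5}\}\le\tau\le\eta^{3/(1-\kappa)}. \tag{9}$$

*Then, with high probability, (6) and (7) hold with $\hat\gamma_j$ and $\hat L_p$ in place of $\tilde\gamma_j$ and $\tilde L_p$.*

The tuning requires little knowledge. If $n_0\to\infty$ and $h\le n_0^{-\zeta}$ for some $\zeta>0$, then

$$\eta=1/\log n_0,\qquad\tau=\exp(-\sqrt{\log n_0}) \tag{10}$$

eventually satisfy (4) and (9), whatever the values of $\zeta,\kappa,\nu$, and $C_0$. Given only a bound $h\le\bar h\to0$, one can take $\tau=\max\{\bar h^{1/5},\exp(-\sqrt{\log N})\}$ and $\eta=1/\log(1/\tau)$.

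Our main result follows. Let $\hat p$ and $\tilde p$ minimize $\hat L_p$ and $\tilde L_p$ over $0\le p\le\bar p$.

**Proposition 3** *(i) Under the assumptions of Proposition 2, with high probability,*

$$L_{\hat p}\le(1+C\eta^{1/5})\min_{0\le p\le n_0}L_p. \tag{11}$$

*In particular, $\hat p$ is asymptotically loss efficient when $\eta\to0$.*

*(ii) The same holds for $\tilde p$ under A1, A2, (4), and $r\le\eta^3n_0$, with no condition on sparsity or leverage.*

The benchmark in (11) is the best number of factors for the realized data, among all possible numbers. If the second smallest loss exceeds the smallest by a fixed proportion, (11) shows that $\hat p$ equals the loss minimizer with probability approaching one.

## 4 Limits to loss efficiency

Let $n=T$, and let $\iota_k$ be the unit vector whose first $k$ coordinates equal $k^{-1/2}$. Consider the data

$$X=\sqrt\delta\,\iota_kf'+\varepsilon,$$

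where all entries of $f$ and $\varepsilon$ are independent $N(0,1)$. In model $\mathrm F(k)$, the first term is the common component. In model $\mathrm I(k)$, there are no factors and $e=X$. For $\lambda>1$, call a rule $\check p$ *$\lambda$-efficient* if $\Pr(L_{\check p}\le\lambda\min_pL_p)\to1$.

**Proposition 4** *Let $\lambda>1$ and $\delta=33\lambda$.*

*(i) No function of the eigenvalues of $XX'$ is $\lambda$-efficient in both $\mathrm F(n)$ and $\mathrm I(1)$.*

*(ii) For any $k$, which may depend on $n$, no function of $X$ is $\lambda$-efficient in both $\mathrm F(k)$ and $\mathrm I(k)$.*

Both models in (i) satisfy A1–A3, and $h=O_{\mathrm P}(\log n/n)$ in $\mathrm F(n)$. Conditioning on $f$ in that model, we see that $\hat p$ with the tuning (10) is loss efficient in both. Rules based on eigenvalues, including those of Onatski (2015) and Donoho et al (2023), cannot have this property.

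Part (ii) with $k=n$ shows that A3 cannot be weakened to $\kappa=1$, because $\mathrm I(n)$ satisfies that weaker condition. With $k$ large and fixed, it shows that $h\to0$ cannot be weakened to a small constant bound on $h$.

## 5 Conclusion

We have given one approximation to the loss of the PC estimator that covers all factor strengths under general linear idiosyncratic dependence. It leads to a feasible, loss efficient choice of the number of factors under simultaneous cross-sectional and serial correlation.

Several limitations remain. Our sparsity and leverage conditions replace the eigenvector condition of Onatski (2015) and are not implied by it. His strong factors results use high-level conditions that do not require A1. We have not optimized the exponents, the proven rates are slow, and we have not studied finite sample performance. Standard errors for the loss estimates remain an open problem.

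## 6 Appendix

Put $a=\nu/14$. By (4), $\eta\ge N^{-a/10}$, $\eta$ is small, and $N$ is large. For an operator $R$, $\operatorname{Re}R=(R+R^*)/2$ and $\operatorname{Im}R=(R-R^*)/(2\mathrm i)$.

### 6.1 Preliminaries

By A2 (i), for any complex matrix $R$,

$$\mathbb E|\operatorname{tr}(WR)|^2\le C\|R\|_F^2/N. \tag{12}$$

Applying this to matrices of rank one and using the Cauchy–Schwarz inequality gives the first bound below. The other two follow by the singular value decomposition:

$$\|\Phi(yx^*)\|\le\frac{C\|x\|\|y\|}N,\qquad\|\Phi(R)\|\le C\|R\|,\qquad0\le\Phi(R)\le C\langle R\rangle\ \text{ if }R\ge0. \tag{13}$$

*Truncation.* Let $b=N^{1/2-a}$, and let $\xi_k$ be $\varepsilon_k\mathbf 1\{|\varepsilon_k|\le b\}$, centered and scaled to unit variance. Then $|\xi_k|\le3b$ and $\mathbb E(\xi_k-\varepsilon_k)^2\le Cb^{-2-\nu}$. Replace $\varepsilon_k$ by $\xi_k$ in A1. If the sum is infinite, take a tail with $\sum\|\Psi_k\|_F^2\le1$ and replace it by a sum of $nT$ terms with independent random signs and the same covariance matrix. This gives a finite sum

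$$W^\circ=\sum\nolimits_k\xi_kA_k,$$

with real symmetric $A_k$, that has exactly the covariances of $W$. Moreover, $\mathbb E\|W-W^\circ\|_F^2\le CNb^{-2-\nu}+C/N\le CN^{-4a}$. So, with high probability,

$$\|W-W^\circ\|\le N^{-a}. \tag{14}$$

We have $\Phi(R)=\sum_kA_kRA_k$. The left side of (12) equals $\sum_k|\operatorname{tr}(A_kR)|^2$, and taking $R=A_k$ gives $\|A_k\|_F^2\le C/N$.

*The free model.* Let $\mathcal F$ be the Hilbert space with an orthonormal basis indexed by finite words in the letters $k$, including the empty word. Let $l_k$ add the letter $k$ at the start of a word, so that $l_j^*l_k=\mathbf 1\{j=k\}$. The operators $l_k+l_k^*$ are the standard realization of a free semicircular family (Nica and Speicher, 2006). On $\mathbb C^N\otimes\mathcal F$, identify a matrix $R$ with $R\otimes1$, and put

$$\ell=\sum\nolimits_kA_k\otimes l_k,\qquad H_f=B+\ell+\ell^*.$$

Then $\ell^*R\ell=\Phi(R)$, and so $\|\ell\|\le C$.

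For $\operatorname{Im}z>0$, let $M=M(z)$ be the $N\times N$ block of $(z-H_f)^{-1}$ at the empty word. It satisfies $M'=M$, $\operatorname{Im}M\le0$, and $\|M\|\le1/\operatorname{Im}z$. Deleting the empty word splits $H_f$ into copies of itself, one for each last letter. The Schur complement formula therefore gives the well-known equation

$$M^{-1}=z-B-\Phi(M). \tag{15}$$

On the line $\operatorname{Im}z=\eta$, both $G$ and $M$ are Lipschitz with constant $\eta^{-2}$.

We use three published results.

**R1** (Bandeira et al, 2023, Theorem 2.8; Brailovskaya and van Handel, 2024, the theorems on resolvent universality and sharp matrix concentration in Section 2). Let $\mathcal X=D_0+\sum_k\xi_kD_k$, with deterministic Hermitian $m\times m$ coefficients and independent $\xi_k$ of mean zero and variance one. Let $\mathcal X_f=D_0+\sum_kD_k\otimes(l_k+l_k^*)$. Put

$$\sigma^2=\Big\|\sum\nolimits_{k\ge1}D_k^2\Big\|,\qquad v^2=\sup_{\|R\|_F\le1}\sum\nolimits_{k\ge1}|\operatorname{tr}D_kR|^2,$$

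and suppose that $\|\xi_kD_k\|\le\varrho$. With probability at least $1-2me^{-t}$, every eigenvalue of $\mathcal X$ lies within

$$C\big[(v\sigma)^{1/2}(\log m)^{3/4}+vt^{1/2}+\varrho^{1/3}\sigma^{2/3}t^{2/3}+\varrho t\big]$$

of the spectrum of $\mathcal X_f$. For $\operatorname{Im}z=\eta$, the matrix $\mathbb E(z-\mathcal X)^{-1}$ differs in norm from the empty word block of $(z-\mathcal X_f)^{-1}$ by at most

$$C\big[v^2\sigma^2\eta^{-5}+(\varrho\sigma^2+\varrho^3\log m)\eta^{-4}\big].$$

Neither bound depends on $D_0$. In our applications, $m\le2N$, $\sigma\le C$, $v\le CN^{-1/2}$, and $\varrho\le CN^{-a}$. With $t=10\log N$, the two bounds are at most $CN^{-a/3}\log N<\eta/8$ and $CN^{-a}\eta^{-4}$.

**R2** (Boucheron et al, 2005, Theorem 2). Let $f$ be a function of independent variables, and let $f^{(k)}$ be its value when the $k$-th variable is replaced by an independent copy. Let $V=\sum_k\mathbb E'|f-f^{(k)}|^2$, where $\mathbb E'$ integrates over the copies. Then $\|f-\mathbb Ef\|_{L^m}\le C(m\|V\|_{L^{m/2}})^{1/2}$ for $m\ge2$.

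**R3** (a consequence of Tropp, 2012, Theorem 1.1). Let $\mathcal Z$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $\varrho$. Then $\Pr(\|\mathcal Z\|\ge t)\le me^{-t/\varrho}$ for $t\ge e^2\|\mathbb E\mathcal Z\|$.

### 6.2 Four auxiliary lemmas

**Lemma 1** *With high probability, $\|W\|\le C$ and, for all $z=x+\mathrm i\eta$ with $0\le x\le\eta^{-2}$,*

$$|G(z)-M(z)|_\infty+\|\Phi(G(z)-M(z))\|\le N^{-a/2}\le\eta^5.$$

Proof: The bound on $\|W\|$ follows from R1 and (14). Fix $z$ and let $G^\circ=(z-B-W^\circ)^{-1}$. By R1 and (14),

$$\|\mathbb EG^\circ-M\|+\|G-G^\circ\|\le CN^{-a}\eta^{-4}\le CN^{-3a/5}.$$

It remains to control $G^\circ-\mathbb EG^\circ$. For a deterministic $\Theta$, let $f=\operatorname{tr}(\Theta G^\circ)$ and $\Pi=G^\circ\Theta G^\circ$. Let $\Delta_k$ be the change in $\xi_k$ when it is resampled, and let $G^{(k)}$ be the resulting resolvent. The resolvent identity gives

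$$f^{(k)}-f=\Delta_k\operatorname{tr}(\Pi A_k)+\Delta_k^2\operatorname{tr}(\Pi A_kG^{(k)}A_k).$$

The last trace has modulus at most $CN^{-1/2}\eta^{-1}\|\Pi A_k\|_F$. Also, $\Delta_k^2\le Cb^2$ and $\mathbb E'\Delta_k^4\le Cb^2(1+\xi_k^2)$. Using (12) and $\sum_kA_k^2\le C$, we obtain

$$V\le CN^{-2a}\eta^{-2}\operatorname{tr}(\Pi\,\Xi\,\Pi^*),\qquad\Xi=I+\sum\nolimits_k\xi_k^2A_k^2.$$

Here $\|\mathbb E\Xi\|\le C$, $\|\xi_k^2A_k^2\|\le CN^{-2a}$, and $\langle\xi_k^2A_k^2\rangle\le CN^{-1-2a}$. Integrating the tail bound R3 shows that $\|\Xi\|$ has $L^{\log N}$ norm at most $C$, and that $\langle\Xi\rangle$ has $L^N$ norm at most $C$.

If $f$ is an entry of $G^\circ$, then $\|\Pi\|_F\le\eta^{-2}$, so $V\le CN^{-2a}\eta^{-6}\|\Xi\|$. By R2 with $m=\log N$ and Markov's inequality, $|f-\mathbb Ef|\le CN^{-a}\eta^{-3}\sqrt{\log N}$ outside an event of probability $N^{-10}$.

If $f=y_1^*\Phi(G^\circ)y_2$ for unit vectors $y_1,y_2$, then $\Theta=\Phi(y_2y_1^*)$ has norm at most $C/N$. So $V\le CN^{-1-2a}\eta^{-6}\langle\Xi\rangle$. By R2 with $m=N$, $|f-\mathbb Ef|\le CN^{-a}\eta^{-3}$ outside an event of probability $e^{-10N}$. A $1/4$-net of the unit sphere of $\mathbb C^N$ can be chosen with at most $9^{2N}$ points. A union bound over pairs of net points gives $\|\Phi(G^\circ-\mathbb EG^\circ)\|\le CN^{-a}\eta^{-3}$ outside an event of probability $e^{-N}$.

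Finally, take a union bound over the entries and over a grid of mesh $1/N$ in $x$. The Lipschitz property extends the bounds to all $x$. □

The next lemma is the main step. Fix $z=x+\mathrm i\eta$ and define

$$K=M^{-1},\qquad\rho=-\operatorname{Im}M,\qquad R=\operatorname{Im}K=\eta+\Phi(\rho),\qquad\chi=\|R\|\ge\eta.$$

**Lemma 2** *Let $D_f=\ell+\ell^*-2\operatorname{Re}\Phi(M)$. Then*

$$\pm D_f\le6\chi\big[1+(H_f-x)^2/\eta^2\big].$$

Proof: Put $U=M^*\ell$. From $M^*-M=M(K-K^*)M^*$ we get $\rho=MRM^*$. Hence

$$U^*RU=\Phi(\rho)=R-\eta. \tag{16}$$

In particular, $\|R^{1/2}UR^{-1/2}\|^2\le1-\eta/\chi<1$, so $1-U$ is invertible. For any vector $y$, put $y_1=(1-U)y$. By (16),

$$\eta\|y\|^2=y^*Ry-(y-y_1)^*R(y-y_1)\le2\operatorname{Re}\,y_1^*Ry\le2\chi\|y_1\|\|y\|.$$

Thus $\|(1-U^*)^{-1}\|=\|(1-U)^{-1}\|\le2\chi/\eta$.

Next, $U^*(K-\ell)=\ell^*-\Phi(M)$. By (15), this gives the factorization $z-H_f=(1-U^*)(K-\ell)$. Therefore

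$$\ell^*-\Phi(M)=\big[(1-U^*)^{-1}-1\big](z-H_f).$$

The operator in brackets has norm at most $3\chi/\eta$. Since $D_f$ is the left side plus its adjoint,

$$|y^*D_fy|\le\frac{6\chi}\eta\|y\|\,\|(z-H_f)y\|\le3\chi\Big(\|y\|^2+\frac{\|(z-H_f)y\|^2}{\eta^2}\Big).$$

The lemma follows from $\|(z-H_f)y\|^2=\eta^2\|y\|^2+\|(H_f-x)y\|^2$. □

**Lemma 3** *With high probability, for all $j$ such that $s_j\le\eta^{-2}$,*

$$\big|\gamma_j-2\operatorname{Re}\,w_j'\Phi(M(z_j))w_j\big|\le C(\eta+d_j).$$

Proof: We linearize the inequality of Lemma 2, in the spirit of Haagerup and Thorbjørnsen (2005). Fix $x$, let $D=W-2\operatorname{Re}\Phi(M)$, and put $t_0=\eta/(12\chi)\le1/12$. For real $|t|\le t_0$, define

$$\mathcal L(t)=\begin{pmatrix}\eta+tD&H-x\\H-x&-\eta\end{pmatrix}.$$

Define $\mathcal L^\circ(t)$ and $\mathcal L_f(t)$ by replacing $W$ with $W^\circ$ and with $\ell+\ell^*$. For real $|y|\le\eta/4$, the Schur complement of the lower right block of $\mathcal L_f(t)-y$ is

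$$\eta-y+tD_f+\frac{(H_f-x)^2}{\eta+y}\ \ge\ \Big(\frac{3\eta}4-\frac\eta2\Big)\Big[1+\frac{(H_f-x)^2}{\eta^2}\Big],$$

by Lemma 2. So $\mathcal L_f(t)$ has no spectrum in $[-\eta/4,\eta/4]$.

Apply R1 with $D_k=\left(\begin{smallmatrix}t&1\\1&0\end{smallmatrix}\right)\otimes A_k$. With high probability, $\mathcal L^\circ(t)$ has no eigenvalue in $[-\eta/8,\eta/8]$, simultaneously for all $x\in[0,\eta^{-2}]$ and $t\in[-t_0,t_0]$ on grids of mesh $1/N$. By (14) and $\|D\|\le C/\eta$, passing to $\mathcal L(t)$ with an arbitrary $|t|\le t_0$ changes the matrix by at most $2N^{-a}+C/(N\eta)<\eta/8$. Hence $\mathcal L(t)$ is invertible for all such $t$ and all $x$ on the grid.

Its Schur complement $\eta+tD+(H-x)^2/\eta$ is then invertible too. It is positive definite at $t=0$, and by continuity it stays so on $[-t_0,t_0]$. Taking $t=\pm t_0$ yields

$$\pm D\le12\chi\big[1+(H-x)^2/\eta^2\big].$$

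Given $j$, choose a grid point $x$ within $1/N$ of $s_j$. Then $|w_j'Dw_j|\le24\chi$. By (13), $\chi\le\eta+C\langle\rho\rangle$. Moving from $x+\mathrm i\eta$ to $z_j$ changes $M$ by at most $1/(N\eta^2)\le\eta$. At $z_j$, Lemma 1 gives $\langle\rho\rangle\le d_j+\eta^5$. □

The last lemma shows that the spectral density is small at a point that is away from zero and has little mass above it. The cube root is familiar from Biane's (1997) study of free convolution with a semicircle law.

**Lemma 4** *Let $B=0$, and write $g(z)=\langle M(z)\rangle=\int(z-t)^{-1}\mathrm d\mu(t)$, where $\mu$ is a probability measure on $[-C,C]$. For $z=x+\mathrm i\eta$, put $d=-\operatorname{Im}g(z)$ and $\theta=\int\arg(z-t)\,\mathrm d\mu(t)$, with $\arg\in(0,\pi)$. Then*

$$xd\le3\big(\theta+\sqrt{\eta d}\big)^{1/3}+\sqrt{\eta d}.$$

Proof: Since $\operatorname{Im}K>0$, the principal logarithm of $K$ is defined. We first verify the standard identity

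$$\int\log(z-t)\,\mathrm d\mu(t)=\langle\log K\rangle+\tfrac12\langle M\Phi(M)\rangle. \tag{17}$$

By (15) and the symmetry $\langle R_1\Phi(R_2)\rangle=\langle\Phi(R_1)R_2\rangle$, both sides have derivative $g(z)$. Their difference tends to zero as $z\to\mathrm i\infty$, which proves (17).

Write $K=R^{1/2}(Z+\mathrm i)R^{1/2}$ with $Z$ Hermitian. Denote the eigenvalues of $Z$ by $\cot\phi_k$, where $\phi_k\in(0,\pi)$. Along the path $R^{t/2}(Z+\mathrm i)R^{t/2}$, $0\le t\le1$, the imaginary part stays positive definite and the determinant changes by a positive factor. Thus $\operatorname{Im}\langle\log K\rangle=N^{-1}\sum_k\phi_k$.

Since $R^{1/2}MR^{1/2}=(Z+\mathrm i)^{-1}$, we have

$$\psi:=\langle R\operatorname{Re}M\rangle=\frac1N\sum_k\sin\phi_k\cos\phi_k.$$

Furthermore,

$$\tfrac12\operatorname{Im}\langle M\Phi(M)\rangle=-\langle\Phi(\rho)\operatorname{Re}M\rangle=-\psi+\eta\operatorname{Re}g. \tag{18}$$

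The imaginary part of (17) now reads

$$\theta-\eta\operatorname{Re}g=\frac1N\sum_k(\phi_k-\sin\phi_k\cos\phi_k).$$

Comparing derivatives shows that $\phi-\sin\phi\cos\phi\ge\frac23\sin^3\phi$ on $[0,\pi]$. By Jensen's inequality, $|\psi|^3\le\frac32(\theta+\eta|g|)$.

On the other hand, (15) gives $zg=1+\langle M\Phi(M)\rangle$. Taking imaginary parts and using (18), we get $xd=2\psi-\eta\operatorname{Re}g$. It remains to note that $\eta|g|\le\sqrt{\eta d}$ by the Cauchy–Schwarz inequality. □

### 6.3 Proof of Proposition 1

If $s_j>\eta^{-2}$, then $|\gamma_j|+|\tilde\gamma_j|\le C/\eta\le C\eta s_j$, which gives both (i) and (6). If $s_j\le\eta^{-2}$, part (i) follows from Lemmas 1 and 3. To complete the proof of (6), it suffices to show that, with high probability, for all $j\le\bar p$,

$$s_j\ge1/C,\qquad\text{and}\qquad d_j\le C\eta^{1/5}\ \text{ if }s_j\le\eta^{-2}. \tag{19}$$

The quantity $\|e\|_F^2$ is a quadratic form in the $\varepsilon_k$, with mean $\operatorname{tr}\Omega$ and variance at most $C\operatorname{tr}\Omega^2\le CnT$. By A2 (ii) and Chebyshev's inequality, $\|E\|_F^2\ge n_0/C$ with high probability. Write $s_k(E)$ for the singular values of $E$. We have

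$$\|E\|_F^2\le(j+r)\|E\|^2+n_0s_{j+r}^2(E),\qquad j+r\le2\eta^2n_0.$$

Hence $s_{j+r}(E)\ge1/C$. Weyl's inequality gives $s_j\ge s_{j+r}(E)$, which proves the first part of (19).

For the second part, view $d$ and $\theta$ of Lemma 4 as functions of $x$. Define $\hat d$ and $\hat\theta$ in the same way, with $\mu$ replaced by the empirical distribution of the eigenvalues of $W$. Lemma 1 with $B=0$ gives $|d-\hat d|\le\eta^5$ on $[0,\eta^{-2}]$. For $x>\eta^{-2}$, both functions are at most $4\eta/x^2$. Since $\theta(x)=\int_x^\infty d(y)\,\mathrm dy$, and likewise for $\hat\theta$, we get $|\theta-\hat\theta|\le C\eta^3$ on $[0,\eta^{-2}]$.

Fewer than $j+r$ eigenvalues of $W$ exceed $s_j$. For $t\le s_j$, we have $\arg(z_j-t)\le\frac\pi2\eta/|z_j-t|$. By the Cauchy–Schwarz inequality,

$$\hat\theta(s_j)\le2\pi\eta^2+\tfrac\pi2\big(\eta\hat d(s_j)\big)^{1/2}.$$

So $\theta\le C(\eta^2+\sqrt{\eta d})$ at $x=s_j$. Lemma 4, together with $s_j\ge1/C$ and $\eta d\le1$, gives

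$$d\le C\big(\eta^{2/3}+(\eta d)^{1/6}\big),$$

and hence $d(s_j)\le C\eta^{1/5}$. The matrix $G(z_j)-(z_j-W)^{-1}$ has rank at most $2r$ and norm at most $2/\eta$. Therefore

$$d_j\le d(s_j)+\eta^5+4r/(N\eta)\le C\eta^{1/5}.$$

This proves (19) and (6).

Finally, for $q<p\le\bar p$, (3) and (6) bound the left side of (7) by

$$C\eta^{1/5}\omega\sum_{j=q+1}^ps_j^2=C\eta^{1/5}\omega\|Y_p-Y_q\|_F^2\le2C\eta^{1/5}(L_p+L_q).\qquad\square \tag{20}$$

### 6.4 Proof of Corollary 1

Write $S=S_1+S_2$, where $S_1$ contains the first $k$ factors. Put $Z=E+S_2$, so that $\|Z\|=O_{\mathrm P}(1)$. For $j>k$, we have $s_j\le\|Z\|$. By (3) and (6), $L_p-L_k=\tilde L_p-\tilde L_k+o_{\mathrm P}(\omega)$. It remains to evaluate $L_k$. The case $k=0$ is immediate.

For $k\ge1$, let $\hat Q$ and $\hat P$ project on the first $k$ left and right singular vectors of $Y$. Then

$$Y_k-S_1=Z-(I-\hat Q)Z(I-\hat P)-(I-\hat Q)S_1(I-\hat P).$$

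Both $\|(I-\hat Q)S_1\|$ and $\|S_1(I-\hat P)\|$ are at most $s_{k+1}+\|Z\|\le2\|Z\|$. The pseudoinverse $S_1^+$ has norm $o(1)$. Consequently, $\|\hat Q-Q\|$ and $\|\hat P-P\|$ are $o_{\mathrm P}(1)$. So is the norm of the last term in the display, because $S_1=S_1S_1^+S_1$. All these matrices have bounded rank, and $QS_2=0$, $S_2P=0$. Thus, in the Frobenius norm,

$$Y_k-S=(QE+EP-QEP)-S_2+o_{\mathrm P}(1).$$

The two main terms are orthogonal and are $O_{\mathrm P}(1)$. Hence

$$L_k/\omega=\|QE\|_F^2+\|EP\|_F^2-\|QEP\|_F^2+\|S_2\|_F^2+o_{\mathrm P}(1).$$

The corollary follows because $\mathbb E\|QEP\|_F^2\le Ck^2/N$ and $\omega\|S_2\|_F^2=\sum_{j>k}\delta_j/n$. □

### 6.5 Proof of Proposition 2

By (9), $r\le hn_0\le\eta^3n_0$, so Proposition 1 (ii) applies. We work on the events of that proposition and of Lemma 1. If $s_j>\eta^{-2}$, then $|\hat\gamma_j-\gamma_j|\le\|E\|\le C\eta s_j$. Now let $j\le\bar p$ with $s_j\le\eta^{-2}$, and put $z=z_j$. By (9), $\tau\le\eta^3$, $\sqrt h\le\tau^{5/2}$, and $|G-M|_\infty\le\tau^5$.

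*Step 1: the target is sparse.* Write $\Phi(M)=\Sigma^0+\Sigma^1$, where $\Sigma^0$ consists of the diagonal blocks $\mathbb E(EM_{22}E')$ and $\mathbb E(E'M_{11}E)$. Both $\Sigma^0$ and $\Sigma^1$ are symmetric. The entries of the two diagonal blocks are bounded by $\alpha_{il}/\eta$ and $\beta_{ts}/\eta$. By A3, each column $y^0$ of $\Sigma^0$ satisfies

$$\sum\nolimits_i|y_i^0|^\kappa\le C\eta^{-\kappa},\qquad|y^0|_1\le C/\eta. \tag{21}$$

The upper right block of $\Sigma^1$ is $\mathbb E(EM_{21}E)$. For unit vectors $x,y$,

$$|x^*\mathbb E(EM_{21}E)y|\le\frac1N\sum_{i,l}|x_i|\,\alpha_{il}\,\|(M_{21})_{\cdot l}\|\le\frac{C\|M_{21}\|_F}N,$$

because the symmetric matrix $(\alpha_{il})$ has bounded row sums. Hence $\|\Sigma^1\|\le CN^{-1/2}/\eta$.

*Step 2: the target is feasible.* By (15), $MB=M(z-\Phi(M))-I$. So $\|MB\|=\|BM\|\le C\eta^{-3}$, regardless of the size of $B$. The projection on the range of $B$ has diagonal elements at most $h$. Thus the columns of $MB$ and the rows of $BM$ have Euclidean norm at most $C\eta^{-3}\sqrt h\le C\tau^{3/2}$. Again by (15),

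$$G(H-\Sigma^0)=G(z-\Sigma^0)-I=(G-M)(z-\Sigma^0)+MB+M\Sigma^1.$$

The entries of the right side are bounded by $C(\tau^5\eta^{-2}+\tau^{3/2}+N^{-1/2}\eta^{-2})\le\tau$. So the columns of $\Sigma^0$ are feasible in (8).

*Step 3: entrywise error.* Let $\Delta=\check\Sigma_j-\Sigma^0$. By Step 2 and (21), its columns have $\ell_1$ norm at most $C/\eta$, and $|G\Delta|_\infty\le2\tau$. Therefore $|M\Delta|_\infty\le2\tau+C\tau^5/\eta\le3\tau$. By (15),

$$\Delta=(z-\Sigma^0)M\Delta-BM\Delta-\Sigma^1M\Delta.$$

The entries of the three terms are bounded by $C\tau\eta^{-2}$, $C\tau^{3/2}\eta^{-1}$, and $CN^{-1/2}\eta^{-3}$. Hence $|\Delta|_\infty\le t:=C\tau\eta^{-2}$.

*Step 4: error in the spectral norm.* This step follows Cai et al (2011). Let $y$ and $y^0$ be corresponding columns of $\hat\Sigma_j$ and $\Sigma^0$. The symmetrization preserves the bounds $|y|_1\le|y^0|_1$ and $|y-y^0|_\infty\le t$. With $J=\{i:|y_i^0|>t\}$, they imply $|y_{J^c}|_1\le|y^0_{J^c}|_1+t|J|$. By (21) and (9),

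$$|y-y^0|_1\le2\sum\nolimits_i\min\{t,|y_i^0|\}\le Ct^{1-\kappa}\eta^{-\kappa}\le C\tau^{1-\kappa}\eta^{-2}\le C\eta.$$

Since $\hat\Sigma_j-\Sigma^0$ is symmetric, its spectral norm obeys the same bound.

Step 1 and Lemma 1 now give $|\hat\gamma_j-\tilde\gamma_j|\le C\eta$. As $s_j\ge1/C$, (6) holds for $\hat\gamma_j$, and (7) follows as in (20). □

### 6.6 Proof of Proposition 3

In both parts, $r\le\eta^3n_0$. We first show that $L_p$ attains its minimum at some $p^*\le\bar p$. If $r=0$, take $p^*=0$. Otherwise, $\bar p\ge r/\eta-1$. The matrix $Y_r-S$ has rank at most $2r$ and norm at most $2\|E\|$, so

$$L_r\le8\omega r\|E\|^2. \tag{22}$$

For $p>\bar p$, the Eckart–Young theorem and (19) give

$$L_p\ge\omega\sum_{j=r+1}^{\bar p}s_j^2\ge\omega(\bar p-r)/C>L_r,$$

because $\eta$ is small and $\|E\|\le C$.

Now $\hat L_{\hat p}\le\hat L_{p^*}$, so Proposition 2 yields $L_{\hat p}-L_{p^*}\le C\eta^{1/5}(L_{\hat p}+L_{p^*})$. Rearranging gives (11). For $\tilde p$, use Proposition 1 instead. □

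### 6.7 Proof of Proposition 4

In $\mathrm I(k)$, almost surely $L_0=0<L_p$ for all $p\ge1$. A $\lambda$-efficient rule must therefore satisfy $\Pr(\check p=0)\to1$.

In $\mathrm F(k)$, $nL_0\xrightarrow{p}33\lambda$. By (22) and $\|\varepsilon\|^2/n\xrightarrow{p}4$, we have $nL_1\le32+o_{\mathrm P}(1)$. A $\lambda$-efficient rule must therefore satisfy $\Pr(\check p=0)\to0$.

The law of $X$ is the same in the two models, which proves (ii). The columns of $X$ are independent $N(0,I+\delta\iota_k\iota_k')$, so the law of the eigenvalues of $XX'$ does not depend on $k$. This proves (i). □
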